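# PROBER: Mining Bounded-Diameter Sequential Patterns with ETH-Optimal log log Inflation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential pattern in semantic trajectories is a frequent sequence of groups of nearby places. A fixed partition into groups loses patterns at its boundaries, whereas overlapping groups can reproduce one pattern exponentially often. We determine the cost of avoiding both defects when compactness is measured by diameter. The task is to enclose every frequent pattern of diameter $r$ in a reported frequent pattern of diameter at most $Cr$. Let $n$ be the input size, and let $\nu$ be the largest number of non-overlapping frequent patterns at the relaxed diameter $Cr$.

Our algorithm, PROBER, works in every metric and keeps the support and time thresholds exact. For any fixed $\varepsilon>0$, it achieves $C=O(\log\log n)$ in time $n^{O(1)}(\nu+1)^{1+\varepsilon}$. Under the Exponential Time Hypothesis (ETH), no algorithm polynomial in $M=n+\nu$ achieves $C=o(\log\log n)$, even for places on a line. We also locate the complexity of constant inflation. For an integer $L\ge1$ and fixed $2L<C<2L+2$, the optimal running time under ETH is $M^{(\log M)^{1/L\pm o(1)}}$. For $C<2$, time polynomial in $M$ would imply P = NP.

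## 1. INTRODUCTION

A semantic trajectory records which places an object visited and when, and each place has a location and a category. Few objects visit exactly the same places. Regularities therefore show up between *groups* of places, such as a block of offices followed within an hour by a cluster of gyms. Zhang, Han, Shou, Lu and La Porta [15] asked for a collection of such patterns that is spatially compact, non-overlapping, and as complete as possible.

For discrete items, PrefixSpan [10] finds every frequent pattern in time polynomial in the input and the number of patterns. Can the same be done when the items must be carved out of a continuous space? The natural approaches each give something up.

1. A grid has the *sharp boundary problem*: a pattern whose groups straddle cell boundaries may disappear.
2. Overlapping cells repair this, but a place then lies in several cells. One route of length $k$ can produce $2^k$ cell sequences.
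3. SPLITTER [15] clusters occurrences by mean shift. It performs well on short patterns but has no completeness guarantee, and its authors name long patterns as a limitation.

We ask for a miner that misses no frequent pattern whose groups have diameter at most $r$. It may report groups that are $C$ times wider, and we call $C$ the *inflation*. Its time is measured against the input size $n$ and the number $\nu_C$ of frequent patterns of diameter $Cr$ that can be packed without overlap. Write $M=n+\nu_C$.

**Contributions.** We prove the following bounds, summarized in Table 1.

(1) PROBER achieves inflation $O(\log\log n)$ in any metric, in time polynomial in $n$ and almost linear in $\nu_C$. In the Euclidean plane the inflation is $O(\log\log k)$, where $k$ bounds the pattern length.

(2) Under ETH, inflation of this order is necessary for every algorithm polynomial in $M$. This holds with one category and all places on a line.

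(3) For constant inflation, the complexity under ETH is a staircase that drops at the even integers. PROBER matches each step up to a power of $\log\log M$ in the exponent.

**Table 1: Time for complete mining. $L\ge1$ is a fixed integer.**

| Inflation | Upper bound | Excluded time |
|---|---|---|
| $C<2$ | | $M^{O(1)}$, unless P = NP |
| fixed $2L<C<2L+2$ | $M^{O((\log n)^{1/L})}$ | $M^{o((\log M/\log\log M)^{1/L})}$, under ETH |
| $o(\log\log n)$ | | $M^{O(1)}$, under ETH |
| $c_\varepsilon\log\log n$, for a suitable constant $c_\varepsilon$ | $n^{O(1)}(\nu_C+1)^{1+\varepsilon}$ | |

Our formulation differs from [15] in two ways. We bound the diameter of each group instead of the average variance, because the analogous guarantee for variance is NP-hard already at length one (Proposition 1). We also require every pattern to be represented instead of maximizing total support. Corollary 1 gives a total-support guarantee against well-separated families only.

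## 2. PRELIMINARIES

### 2.1 Problem Description

Let $P$ be a finite set of places, each with a category. Distances are Euclidean in the plane, or form any metric given as a table. A trajectory is a sequence of visits to places at increasing times. The input consists of a database $\mathcal D$ of trajectories, a support threshold $\sigma\ge1$, a time gap $\Delta t$, a diameter $r>0$, and a length bound $k$. Its size in bits is $n$.

We assume $k\le n$, since taking $k$ to be the length of the longest trajectory imposes no restriction. Logarithms are to base 2, and inside $O(\cdot)$ we read $\log\log$ as at least 1. The first two definitions follow [15].

**DEFINITION 1 (PATTERN).** A *pattern* is a sequence $G=G_1\to\cdots\to G_\ell$, with $1\le\ell\le k$, of nonempty groups of places, each of a single category. A trajectory *contains* $G$ if it has a subsequence of visits to places in $G_1,\dots,G_\ell$ whose consecutive times differ by at most $\Delta t$. The *support* $\mathrm{Sup}(G)$ is the number of trajectories containing $G$, and $G$ is *frequent* if $\mathrm{Sup}(G)\ge\sigma$.

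**DEFINITION 2 (OVERLAP AND PARENT).** Patterns $G,G'$ *overlap* if they have equal length and $G_i\cap G'_i\neq\emptyset$ for all $i$. If moreover $G_i\subseteq G'_i$ for all $i$, then $G'$ is a *parent* of $G$.

Support is computable in polynomial time by dynamic programming. Passing to a parent or a prefix cannot decrease it.

**DEFINITION 3 (PACKING NUMBER).** A pattern is *$r$-compact* if each of its groups has diameter at most $r$. For $C\ge1$, the *packing number* $\nu_C$ is the largest size of a family of pairwise non-overlapping $Cr$-compact frequent patterns.

**DEFINITION 4 (COVER).** A *$C$-cover* is a set of $Cr$-compact frequent patterns that includes a parent of every $r$-compact frequent pattern.

Our problem is to compute a $C$-cover. Small covers always exist. Take a maximal non-overlapping family of $r$-compact frequent patterns, and add to each group the places of its category within distance $r$. This gives a 3-cover with at most $\nu_1$ members. The difficulty lies in finding such a family.

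**EXAMPLE 1.** Suppose $\sigma$ objects visit distant places $p_1,\dots,p_k$, one every $\Delta t$ time units. Each $p_i$ has two unvisited neighbors of its category, at distance $r$ on opposite sides. There are $2^k$ maximal $r$-compact frequent patterns of length $k$, all describing the same route. In contrast, $\nu_C=k(k+1)/2$, one for each contiguous piece of the route.

In the plane, a $Cr$-compact frequent pattern is fine-grained in the sense of [15] with variance threshold $(Cr)^2$. Completeness with respect to variance is a harder demand.

**PROPOSITION 1.** Unless P = NP, there is a constant $c>0$ such that no polynomial-time algorithm finds a frequent pattern of variance at most $c\rho\log n$ whenever one of variance at most $\rho$ exists. This holds even if all frequent patterns have length one and overlap pairwise.

PROOF. Take a Set Cover instance with $h$ sets. Put one place per set at coordinate 1 and $h$ further places at coordinate 0, all of one category. Each place at 0 gets a one-visit trajectory. Each element gets a trajectory visiting the sets that contain it. Let $\sigma=|\mathcal D|$.

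The frequent patterns are the single groups consisting of all places at 0 and a set cover. A cover of size $j$ gives variance $hj/(h+j)^2\in[j/(4h),\,j/h]$. Trying each $\rho=j/h$ would thus approximate Set Cover within $4c\log n$. This is NP-hard for a sufficiently small constant $c$ [11]. ∎

### 2.2 Overview of PROBER

PROBER grows a pattern one numerical coordinate at a time. For the next coordinate it considers overlapping slabs, so that no compact group is cut. Exploring all of them fully could double the work at every step. It therefore first probes each slab with a small budget.

A probe either finishes its slab or proves that many non-overlapping patterns lie there. If the unfinished slabs occupy little space, PROBER merges them into disjoint windows and explores each window once. Otherwise, whichever window is eventually chosen, some of the certified patterns lie outside it. Those patterns pay for another round of probes with a much larger budget. After $O(\log\log n)$ rounds, the budget is a constant fraction of the total, and only a few slabs can remain unfinished.

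This doubly exponential growth comes from Indyk's nearest neighbor structure for $\ell_\infty$ [7]. His construction counts given points on each side of a cut. Here the objects to be counted are unknown, and the search has to discover them as it proceeds.

## 3. MINING A COVER

PROBER uses integers $g,L\ge1$, divisors $a_1,\dots,a_L\ge2$, and widths $w_1\ge\dots\ge w_L\ge2g+1$, all of them integers. They are chosen in the proof of Theorem 1.

### 3.1 Slabs and Nodes

We need functions $f_1,\dots,f_D:P\to\mathbb R$ with two properties:

* On a single-category set of diameter at most $r$, each $f_j$ varies by at most $r$.
* A set on which each $f_j$ varies by at most $w_1r/g$ has a single category and diameter at most $Cr$.

In any metric we may take $C=w_1/g$ and $D=|P|$, using the Fréchet embedding. For each place $p$, let $f_p(p')$ be the distance from $p$ to $p'$ if their categories agree, and $(C+1)r$ otherwise. In the plane we may instead take $D=2$ and $C=\sqrt2\,w_1/g$, using the two coordinates after translating the categories far apart. In both cases $C>2$. Put $K=kD+1$.

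A *cell* is an interval $[jr/g,(j+1)r/g)$ with $j\in\mathbb Z$. A *run* is a union of consecutive cells. A *slab* for $f_j$ is a run of $g+1$ cells whose first cell contains a value of $f_j$. There are at most $|P|$ slabs for $f_j$, and the values of $f_j$ on any group of diameter at most $r$ lie in one of them. We will use the following fact.

> (∗) A family of slabs covering $u$ cells has at most $u$ members, and includes at least $u/(2g+1)$ pairwise disjoint slabs.

The first cells are distinct, which gives the first claim. For the second, repeatedly select the leftmost slab and delete all slabs meeting it. The slabs deleted in one step cover at most $2g+1$ cells.

**DEFINITION 5 (NODE).** A *node* of depth $d\le kD$ is a sequence $v=(I_1,\dots,I_d)$ of runs, each of at most $w_1$ cells. Run $I_{(i-1)D+j}$ restricts the values of $f_j$ on the $i$-th group. A pattern lies *under* $v$ if its length is at least $d/D$ and it obeys these restrictions. Let $\nu(v)$ be the largest number of pairwise non-overlapping $Cr$-compact frequent patterns under $v$.

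Write $vI$ for $v$ extended by $I$. If $I$ and $I'$ are disjoint, no pattern under $vI$ overlaps one under $vI'$. Hence, for any family of pairwise disjoint runs,
$$\sum_I\nu(vI)\le\nu(v).\tag{1}$$

Let $i=\max(1,\lceil d/D\rceil)$, and let $G_1(v),\dots,G_i(v)$ be the sets of all places obeying the respective restrictions. Call $v$ *complete* if $d=iD$.

* A complete node is *live* if $G(v)=G_1(v)\to\cdots\to G_i(v)$ is a frequent pattern.
* Any other node is *live* if this sequence becomes a frequent pattern when $G_i(v)$ is intersected with some ball $B_p$. Here $B_p$ consists of the places of $p$'s category within distance $r$ of the place $p$.

Liveness is testable in polynomial time. A live node has $\nu(v)\ge1$, because the witnessing pattern is $Cr$-compact. If an $r$-compact frequent pattern lies under $v$, then $v$ is live: take its prefix of length $i$ and any $p$ in its $i$-th group.

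### 3.2 Budgeted Probing

A call of Algorithm 1 keeps a list $E$ of pairs $(I,q)$, each recording that a probe of run $I$ returned $q$. Let $\mathrm{val}(E)$ be the largest sum of $q$ over entries with pairwise disjoint runs. Let $\mathrm{val}(E,I)$ be the same maximum over entries disjoint from $I$. Both are computed by weighted interval scheduling.

**Algorithm 1: Exploring node $v$ with integer budget $b\ge1$.**

```
Procedure Explore(v, b)
 1  if v is not live then return 0
 2  if b = 1 then return 1
 3  if v is complete then report G(v)
 4  if v has depth kD then return 1
 5  E ← empty list;  H_0 ← all slabs for the next coordinate
 6  for t = 1, ..., L do
 7      H_t ← { I in H_{t-1} : Probe(I, ⌈b/a_t⌉) = ⌈b/a_t⌉ }
 8      if H_t covers at most w_t cells then leave the loop
 9  foreach maximal run W covered by H_t do Probe(W, b)
10  return max(1, val(E))

Function Probe(I, c)
11  q ← Explore(vI, min(c, b − val(E, I)))
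12  append (I, q) to E
13  if val(E) = b then abort the enclosing Explore, returning b
14  return q
```

The runs in line 9 are the *windows*. PROBER calls Explore on the empty node with $b=2,4,8,\dots$ until a call returns less than $b$. It outputs the patterns reported during that call.

**LEMMA 1.** Suppose $w_L\ge(2g+1)(a_L-1)$. Then Explore$(v,b)$ is well defined, reports only $Cr$-compact frequent patterns, and returns an integer $q\le\min(b,\nu(v))$. If $q<b$, it reports a parent of every $r$-compact frequent pattern under $v$.

PROOF. Use induction from the deepest nodes. Lines 1, 2 and 4 are justified by the properties of liveness.

Before each probe we have $\mathrm{val}(E)<b$, so the recursive budget is positive. Afterwards the value is $\max(\mathrm{val}(E),\mathrm{val}(E,I)+q)\le b$. The bound by $\nu(v)$ follows from (1) and liveness.

If round $L$ ends without an abort, then $H_L$ has fewer than $a_L$ pairwise disjoint slabs, since each has value at least $b/a_L$. By (∗), it covers at most $w_L$ cells. The loop therefore always ends by an abort or at line 8, and each window has at most $w_1$ cells.

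Now suppose the call reaches line 10, and let $G$ be an $r$-compact frequent pattern under $v$. If its length is $d/D$, line 3 reports a parent. Otherwise $G$ lies under $vI$ for some slab $I\in H_0$. Every probe returned less than $b-\mathrm{val}(E,\cdot)$, as there was no abort.

If $I$ was dropped in some round, its probe also returned less than $c$, and thus less than its budget. If $I$ was never dropped, it lies in a window, whose probe returned less than its budget. In both cases the induction hypothesis supplies a parent of $G$. ∎

Call an invocation of Explore *proper* if it passes line 2. Each proper invocation makes at most $(L+1)|P|$ probes, so it suffices to count these invocations.

**DEFINITION 6 (SCHEDULE).** For $\alpha,\beta>0$, the parameters form an *$(\alpha,\beta)$-schedule* if

* (S1) $a_1^\beta\ge(g+1)K$;
* (S2) $w_L\ge(2g+1)(a_L-1)$, and $w_{t-1}\ge w_t+2g$ for $2\le t\le L$;
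* (S3) $\sum_{t=2}^L\kappa_t\le1-2^{-\alpha}$, where
$$\kappa_t=2(2g+1)\cdot\frac{w_{t-1}+1}{w_{t-1}+1-w_t-2g}\cdot\frac{a_{t-1}}{a_t^{1+\beta}}.$$

**LEMMA 2.** With an $(\alpha,\beta)$-schedule, a call Explore$(v,b)$ that returns $q$ comprises at most $3Kq^{1+\alpha}(b-1)^\beta$ proper invocations.

PROOF. See Appendix.

### 3.3 Running Time and Non-Overlapping Output

**THEOREM 1.** In any metric, PROBER deterministically computes a $C$-cover with each of the following guarantees.

(a) For fixed $\varepsilon>0$: inflation $C=O(\log\log n)$ and time $n^{O(1)}(\nu_C+1)^{1+\varepsilon}$. In the Euclidean plane one can take $C=O(\log\log k)$.

(b) For a fixed integer $\lambda\ge2$: inflation $C\le2\log\log n/\log\lambda+O(1)$ and time $n^{O(1)}(2\nu_C+2)^{\lambda+9}$, where the exponent of $n$ is absolute.

(c) For a fixed integer $L\ge1$ and any fixed $C>2L$: time $M^{O((\log n)^{1/L})}$.

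PROOF. See Appendix.

The members of a cover may overlap. To remove overlaps, scan them by decreasing support and keep each one that overlaps no member kept earlier. This takes at most $\nu_C$ overlap tests per member. Let $\mathcal R$ be the result.

**COROLLARY 1.** The family $\mathcal R$ is non-overlapping. Every $r$-compact frequent pattern $G$ has a representative $R\in\mathcal R$ with the same length and categories, such that $\mathrm{Sup}(R)\ge\mathrm{Sup}(G)$ and every place of $G_i$ is within distance $Cr$ of $R_i$.

Consequently, the total support of $\mathcal R$ is at least that of any family of $r$-compact frequent patterns in which every two members differ in length, differ in categories, or have places more than $3Cr$ apart at some common position.

PROOF. A parent $G'$ of $G$ in the cover equals or overlaps a kept pattern $R$ of no smaller support. Every place of $G_i$ is within $Cr$ of a place in $G_i'\cap R_i$. If two patterns share a representative, their $i$-th groups are therefore entirely within $3Cr$ of each other. So the members of a family as described have distinct representatives. ∎

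## 4. LOWER BOUNDS ON INFLATION

Our lower bounds hold for an easier task, *$C$-detection*: report a $Cr$-compact frequent pattern of length $k$ whenever an $r$-compact one exists. Both a $C$-cover and the family $\mathcal R$ solve it.

We reduce from 3-SAT. A direct encoding would let a pattern spell out an assignment. Its prefixes would then form exponentially many non-overlapping frequent patterns, and the miner would be allowed exponential time. We instead encode an assignment by nested hash values of rapidly increasing length. To avoid overlapping other patterns at one hash value, a pattern must disclose the next, much longer one. The assignment is then determined, and can be checked, long before the packing number becomes large.

### 4.1 The Database

Let $F$ be a 3-CNF formula with $m\ge8$ variables and no repeated clauses. Fix integers $L\ge0$ and $\lambda\ge2$, and put
$$\ell_j=(\lambda+1)^j\lceil\log 2m\rceil,\qquad s=m/\lambda+\ell_L.$$
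Identify an assignment $z\in\mathbb F_2^m$ with a polynomial in $\mathbb F_2[X]$ of degree less than $m$.

**The forest.** Each of the $2m$ literals is the root, at level 0, of a tree with leaves at level $L$. A node $u$ at level $j<L$ is *inner*. It receives its own irreducible polynomial $\pi_u$ of degree $\lambda\ell_j$, and it has one child for each residue modulo $\pi_u$. That residue is the child's *label*.

By induction, level $j$ has at most $2^{\ell_j}$ nodes. There are enough distinct polynomials, since for $d\ge8$ at least $2^d/(2d)\ge2^{d/2}$ binary polynomials of degree $d$ are irreducible.

Let $\mathrm{sgn}(u)$ be $+1$ in the tree of a positive literal and $-1$ otherwise. The *leaves of a variable* are those of its two trees. A node counts as lying below itself.

**Positions and places.** The *block* of a variable $x$ has one *position* for each pair $(e^+,e^-)$ of a leaf in the tree of $x$ and a leaf in the tree of $\neg x$. Number the positions $1,\dots,k$ so that blocks are contiguous. Then $k\le2^{2\ell_L}$.

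Position $i$ has a place $(i,h)$ for each integer *height* $|h|\le L+1$, located at $4(L+1)i+h$ on a line. There is one category, and $r=1$. Places of different positions are at least $2L+2$ apart.

**Words.** A *word* assigns a height to every position of one block. For a node $u$ and a position $i$ in its variable's block, consider the leaf of $i$ in $u$'s tree. Let $\mu(u,i)$ be the level of the lowest common ancestor of $u$ and this leaf. We say that $i$ is *below* $u$ if this leaf is. For every node $u$ and every leaf $e$, define the words
$$\mathrm{up}(u)_i=\mathrm{sgn}(u)\,(\mu(u,i)+1),\qquad \mathrm{low}(e)_i=\mathrm{sgn}(e)\,\mu(e,i).$$

The *episode* of a word $\omega$ passes through positions $1,\dots,k$. At a position $i$ of the block of $\omega$ it visits only $(i,\omega_i)$. At every other position it visits all places. With $J=2L+3$, a visit to $(i,h)$ occurs at time $3Ji+h$, and $\Delta t=4J$. A transition can thus reach the next position but cannot skip one. The *trajectory of a set of words* concatenates their episodes, with pauses longer than $\Delta t$.

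**Guesses.** For a set $S$ of inner nodes, put $\deg S=\sum_{u\in S}\deg\pi_u$. A *decoding set* is an inclusion-minimal set of inner nodes, from distinct variables, with $\deg S\ge m$.

By the Chinese remainder theorem, residues $(y_u)_{u\in S}$ determine a polynomial of degree less than $\deg S$. Its lowest $m$ coefficients have the form $\sum_{u\in S}\Lambda_{S,u}(y_u)$, for $\mathbb F_2$-linear maps $\Lambda_{S,u}$ into $\mathbb F_2^m$. In particular, every assignment satisfies
$$z=\sum_{u\in S}\Lambda_{S,u}(z\bmod\pi_u).\tag{2}$$

For a clause $\psi$ of $F$, let $\Lambda^\psi_{S,u}$ retain only the coordinates of the variables of $\psi$. A *guess* consists of a decoding set $S$, a clause $\psi$, and binary vectors $(\xi_u)_{u\in S}$ on those coordinates whose sum over $\mathbb F_2$ falsifies $\psi$.

**Trajectories.** We set $\sigma=|\mathcal D|$ and include the trajectory of each of the following sets of words.

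* (A) For each clause of $F$, and each tautology $x\vee\neg x$: the words $\mathrm{up}(e)$ for all leaves $e$ in the trees of its literals.
* (B) For each leaf $e$: the word $\mathrm{low}(e)$, and the words $\mathrm{up}(e')$ for all other leaves $e'$ of the same variable.
* (C) For each guess, the following words, taken over all $u\in S$:
  * $\mathrm{up}(e)$ for each leaf $e$ of $u$'s variable that is not below $u$;
  * $\mathrm{low}(e)$ for each leaf $e$ below a child of $u$ whose label $y$ has $\Lambda^\psi_{S,u}(y)\ne\xi_u$.

Let $C<2L+2$, and let $G$ be a $C$-compact frequent pattern. Each group lies in one position, and successive groups lie in equal or successive positions. Equality is impossible, because the episodes of $x\vee\neg x$ visit each position of $x$'s block only once. Thus $G$ occupies a *range* of consecutive positions. From now on, $G_i$ denotes its set of heights at position $i$.

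A pattern on a range *matches* a word $\omega$ if $\omega_i\in G_i$ at every position belonging to both the range and the block of $\omega$. It is contained in a trajectory exactly when it matches one of that trajectory's words.

### 4.2 Hardness of Detection

The constants in the next three lemmas do not depend on $m$, $L$ or $\lambda$.

**LEMMA 3.** At most $3\cdot2^{2B/\lambda}$ sets $S$ of inner nodes have $\deg S\le B$. The database can be constructed in time $2^{O(s)}$.

PROOF. See Appendix.

**LEMMA 4.** If $F$ is satisfiable, there is a 1-compact frequent pattern of length $k$.

PROOF. Let $z$ satisfy $F$. For each variable $x$, start at its true literal and repeatedly move from $u$ to the child labeled $z\bmod\pi_u$, reaching a leaf $e_x$. On the block of $x$, set $G_i=\{\mathrm{low}(e_x)_i,\mathrm{up}(e_x)_i\}$. This pattern is 1-compact and matches both words of every $e_x$. It is therefore contained in all trajectories of types (A) and (B).

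Consider a guess. If for some $u\in S$ the leaf $e_x$ of $u$'s variable is not below $u$, the guess lists $\mathrm{up}(e_x)$. Otherwise each such $e_x$ lies below the child of $u$ labeled $z\bmod\pi_u$. Since $z$ satisfies $\psi$, equation (2) gives a node $u\in S$ with $\Lambda^\psi_{S,u}(z\bmod\pi_u)\ne\xi_u$. The guess then lists the corresponding $\mathrm{low}(e_x)$. ∎

**LEMMA 5.** If $F$ is unsatisfiable and $C<2L+2$, there is no $C$-compact frequent pattern of length $k$, and $\nu_C\le2^{O(s)}$.

PROOF. See Appendix.

We use ETH [6] in the following form: for some $\eta>0$, no deterministic algorithm decides 3-SAT on $m$ variables in time $O(2^{\eta m})$.

**THEOREM 2.** The following hold for deterministic $C$-detection, even with one category and all places on a line.

(a) For $C<2$, time $M^{O(1)}$ is impossible unless P = NP.

(b) Under ETH, for a fixed integer $L\ge1$ and $C<2L+2$, time $M^{o((\log M/\log\log M)^{1/L})}$ is impossible.

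(c) Under ETH, there is a constant $c>1$ such that, for every fixed $\gamma\ge1$, time $O(M^\gamma)$ is impossible with inflation
$$C\le\frac{2\log\log n}{\log(c\gamma)}+O(1).$$
In particular, no algorithm polynomial in $M$ has inflation $o(\log\log n)$ or $o(\log\log k)$.

PROOF. See Appendix.

### 4.3 Discussion

Theorems 1(b) and 2(c) also agree on the leading constant. Under ETH, the best coefficient of $\log\log n$ attainable in time $O(M^\gamma)$ is $(2+o(1))/\log\gamma$ as $\gamma\to\infty$.

PROBER uses only three facts about frequency: it is efficiently testable, it passes to parents, and it passes to prefixes. Theorem 1 therefore also applies to a single long trajectory, a setting proposed in [15], when support counts the visits at which an occurrence starts.

These are worst-case results, and we report no experiments. The packing number is taken at the relaxed diameter $Cr$, where it can be much larger than at diameter $r$. The constants in Theorem 1(a) depend on $\varepsilon$ and have not been optimized.

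## 5. RELATED WORK

The patterns studied here, including the time gap and the notions of overlap and parent, are those of Zhang et al. [15]. Earlier trajectory miners obtain items from spatial partitions or dense regions [14, 5]. For numerical tables, Srikant and Agrawal [13] bound the information lost through discretization, and Kaytoue, Kuznetsov and Napoli [8] enumerate closed interval patterns without discretizing. Subtrajectory clustering [2, 4] has approximation guarantees for representing trajectories by a few curves. None of these works bounds the time for complete mining by the number of non-overlapping frequent patterns, and we know of no earlier bound of this kind for unbounded pattern length.

The closest technical work concerns nearest neighbors in $\ell_\infty^d$. Indyk [7] obtains approximation $O(\log\log d)$ with polynomial space, by recursively splitting a given point set into overlapping parts. Our algorithm adapts his growth argument to a family that is accessible only through support tests.

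Andoni, Croitoru and Pătraşcu [3] show that Indyk's trade-off is tight for decision trees, using a distribution with doubly exponential tails. That distribution suggested the growth of our forest. Ko and Song [9] prove conditional hardness of nearest neighbor search below factor 3 and identify a barrier at 3. Theorem 2 restricts all deterministic algorithms for the mining problem, but makes no claim about nearest neighbor search.

The reduction also uses three established devices: Chinese remainder codes over polynomials [12], the guessing of partial sums as in depth-three circuits for parity, and subexponential-size reductions for quasi-polynomial lower bounds, as in [1].

## 6. CONCLUSIONS

For patterns of bounded diameter, the sharp boundary problem can be removed with a doubly logarithmic inflation, in time polynomial in the input and almost linear in the relaxed packing number. Under ETH, no algorithm polynomial in these two quantities achieves a smaller order of inflation. For constant inflation, our bounds leave open the even integers themselves and a power of $\log\log M$ in the exponent.

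## APPENDIX

**Proof of Lemma 2.** Give a call with budget $b$ and result $q$ the potential $\Phi=q^{1+\alpha}(b-1)^\beta$. A proper call has $\Phi\ge1$. We claim that the potentials of its immediate recursive calls sum to at most $(1+1/K)\Phi$. The argument applies whether or not the call aborts.

Put $Z=q^\alpha(b-1)^\beta$, so that $\Phi=qZ$. At the end of the call $\mathrm{val}(E)\le q$. Hence the results of any probes with pairwise disjoint runs sum to at most $q$. We also use the inequality
$$\lceil b/a_t\rceil-1\le(b-1)/a_t.$$

*Round 1.* Classify slabs by the index of their first cell modulo $g+1$. Slabs in one class are disjoint, so all results of this round sum to at most $(g+1)q$, and each is at most $q$. By (S1), the round contributes at most
$$(g+1)\,q\,a_1^{-\beta}Z\le\Phi/K.$$

*Windows.* Let $W^*$ be a probed window with the largest result $q^*$. If no window was probed, let $W^*$ be empty and $q^*=0$. Put $y=q-q^*$. Windows are disjoint, so the other windows' results sum to at most $y$, and each of them is at most $q/2$. The windows contribute at most
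$$(q^*+2^{-\alpha}y)Z.$$

*Round $t\ge2$.* Suppose this round was started. Then round $t-1$ was finished, and $H_{t-1}$ covers $u\ge w_{t-1}+1$ cells. Any window is formed in round $t$ or later, so $W^*$ has at most $w_t$ cells. The slabs meeting $W^*$ therefore cover at most $w_t+2g$ cells.

By (∗), $H_{t-1}$ includes at least $(u-w_t-2g)/(2g+1)$ slabs that are disjoint from one another and from $W^*$. Each has an entry of value at least $b/a_{t-1}$ in $E$. Combining these entries with that of $W^*$ gives
$$y\ge\frac{u-w_t-2g}{2g+1}\cdot\frac b{a_{t-1}}.\tag{3}$$

If $b\le a_t$, all budgets in round $t$ equal 1, and the round contributes zero. Otherwise the round has at most $u$ probes, each returning at most $\min(q,2b/a_t)$. By (3), it contributes at most
$$u\cdot\frac{2b}{a_t^{1+\beta}}\,Z\le2(2g+1)\cdot\frac u{u-w_t-2g}\cdot\frac{a_{t-1}}{a_t^{1+\beta}}\;yZ\le\kappa_t\,yZ.$$
The last step holds because $u/(u-w_t-2g)$ decreases with $u$.

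By (S3), the windows and the rounds $t\ge2$ together contribute at most $(q^*+y)Z=\Phi$. This proves the claim.

Let $A_1=1$ and $A_j=1+(1+1/K)A_{j-1}$. By induction, a call at depth $K-j$ comprises at most $A_j\Phi$ proper invocations. Finally, $A_j\le K(1+1/K)^K\le3K$ for all $j\le K$. ∎

**Proof of Theorem 1.** By Lemma 1, PROBER outputs a $C$-cover, and its last budget is at most $2\nu_C+2$. By Lemma 2, an $(\alpha,\beta)$-schedule leads to
$$O\big(K(2\nu_C+2)^{1+\alpha+\beta}\big)$$
proper invocations in total. For the schedules below, each takes polynomial time apart from its proper recursive calls. Note that $K\le n^2+1$, and that budgets have polynomially many bits because $\nu_C\le k|P|^k$.

*Part (a).* Take $g=1$, $\alpha=\beta=\varepsilon/2$ and $\delta=\beta/4$. Choose an integer $a_*\ge2$, depending only on $\varepsilon$, such that
$$\sum_{j\ge0}a_*^{-\delta(1+\delta)^j}\le\frac{1-2^{-\alpha}}{48}.$$
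Set $a_L=a_*$ and $w_L=3a_*$, and define backwards
$$a_{t-1}=\lceil a_t^{1+\delta}\rceil,\qquad w_{t-1}=w_t+2+\lfloor w_ta_t^{-\delta}\rfloor.$$
Let $L$ be the least length for which (S1) holds. Since $a_{L-j}\ge a_*^{(1+\delta)^j}$, we have $L=O(\log\log K)$ and $\sum_ta_t^{-\delta}\le(1-2^{-\alpha})/48$.

Condition (S2) is immediate. For (S3), the middle factor of $\kappa_t$ is
$$1+\frac{w_t+2}{1+\lfloor w_ta_t^{-\delta}\rfloor}\le3+a_t^\delta\le4a_t^\delta.$$
Hence $\kappa_t\le6\cdot4a_t^\delta\cdot2a_t^{\delta-\beta}=48a_t^{-2\delta}$, and (S3) follows. Moreover,
$$w_1\le(3a_*+2L)\prod_t(1+a_t^{-\delta})\le2(3a_*+2L)=O(\log\log K).$$
This gives $C=O(\log\log n)$ in any metric. In the plane $K=2k+1$, so $C=O(\log\log k)$.

*Parts (b) and (c).* Let $\lambda\ge2$ and $L\ge1$ be integers with $\lambda^L\ge\log K$. Set
$$a_t=2^{\lambda^{L-t}},\qquad w_t=2g(L-t+1)+1,\qquad\alpha=1,\qquad\beta=\lambda+\log\big(12(2g+1)^2\big).$$
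Then $a_1^\beta\ge2^{\lambda^L}\cdot12(2g+1)^2$, which gives (S1). Condition (S2) holds with equality.

For $j=L-t$, the middle factor of $\kappa_t$ is $2g(j+2)+2\le(2g+1)(j+2)$. Since $a_{t-1}=a_t^\lambda$ and $a_t\ge2^{j+1}$, the last factor is at most $2^{-j-1}/(12(2g+1)^2)$. Therefore
$$\sum_t\kappa_t\le\frac16\sum_{j\ge0}(j+2)2^{-j-1}=\frac12,$$
which is (S3). The inflation is $w_1/g=2L+1/g$.

For (b), take $g=1$ and $L=\max(1,\lceil\log\log K/\log\lambda\rceil)$. The exponent $1+\alpha+\beta$ is then less than $\lambda+9$.

For (c), take a constant $g$ with $2L+1/g\le C$, and $\lambda=1+\lceil(\log K)^{1/L}\rceil$. A cover of smaller inflation is also a $C$-cover, and its packing number is at most $\nu_C$. ∎

**Proof of Lemma 3.** Each set with $\deg S\le B$ has $2^{2(B-\deg S)/\lambda}\ge1$. Summing this quantity over all sets bounds their number by
$$2^{2B/\lambda}\prod_{u\text{ inner}}\big(1+2^{-2\deg\pi_u/\lambda}\big)\le2^{2B/\lambda}\exp\Big(\sum_{j<L}2^{\ell_j}2^{-2\ell_j}\Big)\le3\cdot2^{2B/\lambda}.$$

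By minimality, a decoding set has $\deg S\le m+\lambda\ell_L=\lambda s$, and hence $|S|\le s$. There are thus at most $3\cdot2^{2s}\cdot O(m^3)\cdot8^s=2^{O(s)}$ guesses. They can be listed within the same bound by adding one node at a time.

There are $2^{O(s)}$ trajectories of types (A) and (B). Every trajectory has at most $2^{\ell_L}$ episodes, each with at most $k(2L+3)$ visits. The polynomials have degree at most $\ell_L$ and are found by exhaustive search. The linear maps are computed by the extended Euclidean algorithm. ∎

**Proof of Lemma 5.** Let $G$ be a $C$-compact frequent pattern. Call a variable *full* if its block lies inside the range of $G$.

For a full variable $x$, the trajectory of $x\vee\neg x$ shows that $G$ matches $\mathrm{up}(e)$ for some leaf $e$ of $x$. It cannot do so for leaves $e^+$ and $e^-$ in opposite trees. Otherwise the group at position $(e^+,e^-)$ would contain both heights $\pm(L+1)$ and have diameter $2L+2>C$. Thus $G$ *selects* exactly one literal of $x$.

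If $G$ had length $k$, all variables would be full, and by (A) the selected literals would satisfy $F$. This proves the first assertion.

Call a full variable *active* if $G$ does not match the all-zero word on its block. For an active variable, choose a node $u$ of minimum level in the selected tree such that $G$ matches $\mathrm{up}(u)$. Let $j$ be its level.

*Claim 1. $G$ does not match $\mathrm{up}(e)$ for any leaf $e$ of this variable that is not below $u$.*

We have already shown this for the opposite tree. For $e$ in the same tree, let $u'$ be the lowest common ancestor of $u$ and $e$. It is a proper ancestor of $u$. At every position of the block,
$$\mu(u',i)=\min(\mu(u,i),\mu(e,i)).$$
Indeed, the three values agree if $i$ is not below $u'$. If $i$ is below $u'$, the identity holds because $u$ and $e$ lie below different children of $u'$.

Each entry of $\mathrm{up}(u')$ therefore equals the corresponding entry of $\mathrm{up}(u)$ or of $\mathrm{up}(e)$. Matching $\mathrm{up}(e)$ would imply matching $\mathrm{up}(u')$, contrary to the choice of $u$.

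*Claim 2. The node $u$ is inner. It has a child, with label $y_u$ say, such that $G$ does not match $\mathrm{low}(e)$ for any leaf $e$ below another child of $u$.*

There is a position $i$ below $u$ with $\mathrm{sgn}(u)\,j\notin G_i$. For $j=0$, this is the definition of an active variable. For $j>0$, the word $\mathrm{up}$ of the node directly above $u$ is not matched. That word differs from $\mathrm{up}(u)$ only at positions below $u$, where it equals $\mathrm{sgn}(u)\,j$.

It follows that $G$ does not match $\mathrm{low}(e)$ for any leaf $e$ in this tree with $\mu(e,i)=j$. If $u$ were a leaf, this would apply to $e=u$. Together with Claim 1, it would exclude $G$ from the type (B) trajectory of $u$. Hence $u$ is inner. Choose the child of $u$ that $i$ is below. Every leaf $e$ below another child has $\mu(e,i)=j$, which proves the claim.

Let $S(G)$ be the set of nodes chosen for the active variables.

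*Claim 3. $\deg S(G)<m$.*

Otherwise $S(G)$ includes a decoding set $S$. As $F$ is unsatisfiable, the assignment $\sum_{u\in S}\Lambda_{S,u}(y_u)$ falsifies some clause $\psi$. The vectors $\xi_u=\Lambda^\psi_{S,u}(y_u)$ therefore form a guess.

By Claim 1, $G$ matches none of the $\mathrm{up}$ words of this guess. Each of its $\mathrm{low}$ words comes from a child whose label differs from $y_u$, so by Claim 2, $G$ matches none of these either. One trajectory thus fails to contain $G$, contradicting $\sigma=|\mathcal D|$.

*Counting.* At most two blocks meet the range of $G$ without lying inside it. For each of them, use its tautology to choose a leaf $e$ such that $G$ matches $\mathrm{up}(e)$. The *signature* of $G$ consists of its range, the set $S(G)$, and these leaves.

The signature determines a matched word on every block meeting the range:

* $\mathrm{up}(u)$ for an active variable with chosen node $u$;
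* the zero word for any other full variable;
* $\mathrm{up}(e)$ for a partially covered block with chosen leaf $e$.

Two patterns with the same signature therefore share a place at every position, and so they overlap. By Claim 3 and Lemma 3,
$$\nu_C\le k^2\cdot3\cdot2^{2m/\lambda}\cdot2^{2\ell_L}=2^{O(s)}.\qquad∎$$

**Proof of Theorem 2.** Given $F$, construct the database and run the supposed algorithm with a time limit. Declare $F$ satisfiable if the algorithm exceeds the limit or reports a $C$-compact frequent pattern of length $k$.

By Lemma 4, every satisfiable formula is accepted. Suppose $F$ is unsatisfiable and $C<2L+2$. By Lemmas 3 and 5, no such pattern exists and $M\le2^{O(s)}$. The procedure is therefore correct whenever the time limit suffices for all instances with $M\le2^{O(s)}$. It remains to choose the parameters.

*Part (a).* Take $L=0$ and $\lambda=m$. Then $s=O(\log m)$, so the construction and the time limit are polynomial in $m$.

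*Part (b).* Take $\lambda=\lfloor(m/\log m)^{1/(L+1)}\rfloor$, which is at least 2 for large $m$. Then
$$s=\Theta(\lambda^L\log m),\qquad s\lambda=\Theta(m),\qquad(s/\log s)^{1/L}=\Theta(\lambda).$$
The construction takes time $2^{o(m)}$. On unsatisfiable formulas the algorithm takes time $2^{O(s)\cdot o(\lambda)}=2^{o(m)}$. The limit $2^{\eta m/2}$ thus suffices for large $m$, contradicting ETH.

*Part (c).* Take $\lambda=\lceil c_0\gamma\rceil$, where $c_0\ge2$ is a constant depending only on $\eta$. For large $m$, let $L$ be the largest integer with $\ell_L\le m/\lambda$. Then
$$s\le2m/\lambda,\qquad L=(1-o(1))\frac{\log m}{\log(\lambda+1)},\qquad\log\log n\le\log m+O(1).$$
Put $c=c_0+3$, so that $c\gamma>\lambda+1$. The assumed inflation is then less than $2L$ for large $m$.

The construction, and the algorithm on unsatisfiable formulas, take time $2^{O(\gamma m/\lambda)}=2^{O(m/c_0)}$. For sufficiently large $c_0$, this is below $2^{\eta m/2}$ for all large $m$, again contradicting ETH. The final assertion follows because $\gamma$ is arbitrary and $k\le n$. ∎
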